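# Finite Inference Systems for Granule Predicates and Their Negations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hegner and Rodríguez obtained a finite, sound and complete inference system for subsumption and disjointness of granules, together with their negations, by closing a single-use system under contraposition. The first part of this paper extends that result to a classification of all finite languages of pointwise predicates on sets, with the bottom and top granules available. Such a language has a finite, sound and complete system for its positive and negative assertions, without discharge of assumptions, if and only if it has a near-unanimity polymorphism. In particular, no such language containing the join predicate has such a system. The single-use hypothesis is replaced by a strictly weaker condition which is necessary as well as sufficient.

The second part treats granules with finitely many zones. A finite language has a near-unanimity polymorphism if and only if, for some $k\ge3$, the language of all predicates of arity at most $k$ which are primitively positively definable from it, with constants, has such a system. An example with three zones shows that this enlargement of the language cannot be omitted.

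## 1 Introduction

The values of a multigranular attribute, called *granules*, denote sets, and a schema records partial knowledge about how these sets are related. Hegner and Rodríguez [HR23] study subsumption and disjointness, asserted either positively or negatively:

$$\mathsf{Sub}(\textit{Flanders},\textit{Belgium}),\qquad \neg\mathsf{Disj}(\textit{Ardennes},\textit{Belgium}).\tag{1-1}$$

Their main theorem concerns any *Armstrong context*. It starts from a sound and complete system for positive assertions which is *single use*, so that no assertion is needed twice in a proof. Adding the contrapositives of its rules, and rules which detect contradictions, yields a complete system for assertions of both signs. They apply this to obtain a finite system for the two predicates of (1-1).

Many other predicates arise in the same setting, for example joins and bounds on intersections:

$$\textit{Benelux}=\textit{Belgium}\cup\textit{Netherlands}\cup\textit{Luxembourg},\qquad \textit{Ardennes}\cap\textit{Belgium}\subseteq\textit{Wallonia}.\tag{1-2}$$

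All of these predicates are *pointwise*: they require that at each point the membership values of their arguments satisfy a fixed Boolean relation. This paper determines the finite sets of pointwise predicates for which the conclusion of [HR23] holds. As in that work, $\bot$ and $\top$ may be used as arguments, every granule other than $\bot$ is nonempty, and proofs stay within the language and do not discharge assumptions. Sets of assumptions are finite.

**Main Theorem** (6.5). *A finite set $\Gamma$ of pointwise predicates on sets has a finite, sound and complete inference system for its positive and negative assertions if and only if $\Gamma$ has a near-unanimity polymorphism. If it has none, then no sound system with a bound on the number of premises per rule is complete, even for satisfiable sets of assumptions.*

For extensions of the language of [HR23], there are exactly two ways to meet this condition:

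- every predicate is a conjunction of subsumptions and assertions $g_1\cap\dots\cap g_k=\bot$; or
- every predicate is a conjunction of subsumptions, binary disjointness assertions and covers $g_1\cup g_2=\top$.

Each predicate of (1-2) rules out a finite system, whatever finite set of pointwise predicates accompanies it.

The positive half of the classification cannot be obtained from the theorem of [HR23], because some languages which it covers have no finite, sound and complete single-use system (5.7). That theorem is therefore sharpened first. Closure under contraposition is complete exactly when any *one* designated assumption can be confined to a single use, with the others reused freely (4.2).

Sec. 2 gives the semantics and Sec. 3 the terminology for proofs. Sec. 4 establishes the criterion for contraposition. Secs. 5 and 6 prove the two halves of the classification. Sec. 7 treats granules with more than two zones. Sec. 8 discusses earlier work, and Sec. 9 concludes.

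## 2 The Semantics of Granule Predicates

**2.1 Granules and structures.** Fix a finite set $D$ of *zones*, with $0\in D$ and $|D|\ge2$. The *granules* are a countably infinite set of *names*, together with the elements of $D$, called *constants*. A *valuation* is a map from granules to $D$ which fixes the constants. A *structure* is a nonempty set $X$ of valuations such that each name is nonzero under some member of $X$.

In the *Boolean* case $D=\{0,1\}$, the granule $g$ denotes $\{s\in X:s(g)=1\}$, and the constants are $\bot$ and $\top$. These are the granule structures of [HR23], after points lying in the same granules have been merged.

**2.2 Languages and constraints.** A *language* $\Gamma$ is a finite set of relations on $D$. Throughout, $r\ge1$ bounds their arities. An *atom* is an expression $R(g_1,\dots,g_k)$, with $R\in\Gamma$ and the $g_i$ granules. It holds in $X$ if it is true under every valuation in $X$; otherwise its negation holds. A *constraint* is an atom or a negated atom. All sets of constraints are finite, and $\models$ denotes entailment over structures.

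For a set $\Phi$ of atoms, $\mathrm{Sol}(\Phi)$ is the set of its *solutions*, the valuations which make all of its members true. Write $\Phi\Vdash\psi$, and call $\psi$ a *pointwise consequence* of $\Phi$, if every solution satisfies $\psi$. Here $\psi$ may be any condition on valuations.

A condition is *expressible* if it is pointwise equivalent to a single atom. Substituting granules for names preserves expressibility. A relation is *definable* if it is a projection of some $\mathrm{Sol}(\Phi)$.

In the Boolean case, $\mathsf{Sub}(x,y)$ is the relation $x\le y$, and $\mathsf{Disj}_k(x_1,\dots,x_k)$ is $\neg(x_1\wedge\dots\wedge x_k)$. Thus $\mathsf{Disj}=\mathsf{Disj}_2$.

**2.3 Lemma — Armstrong models.** *A set $\Phi$ of atoms is satisfiable iff $\mathrm{Sol}(\Phi)$ is a structure. In that case, for each atom $\psi$, $\Phi\models\psi$ iff $\Phi\Vdash\psi$ iff $\psi$ holds in $\mathrm{Sol}(\Phi)$.*

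*Proof.* The models of $\Phi$ are the structures contained in $\mathrm{Sol}(\Phi)$, and any set of valuations which contains a structure is a structure. ∎

**2.4 Tame languages.** A *polymorphism* of $\Gamma$ is an operation on $D$ which preserves each relation of $\Gamma$ when applied coordinatewise. An operation of arity at least three is a *near-unanimity* operation if it returns $x$ whenever all but at most one of its arguments equal $x$.

Call a Boolean language *tame* if all of its relations are conjunctions of clauses from one and the same of the following families.

- **(B)** Clauses with at most two literals.
- **(N)** Clauses $x$ and $x\to y$, and clauses with only negative literals.
- **(P)** Clauses $\neg x$ and $x\to y$, and clauses with only positive literals.

The following facts are standard [Pos41, CKZ08]. The three cases are equivalent, respectively, to preservation by majority, by $x\wedge(y\vee z)$, and by $x\vee(y\wedge z)$. A finite Boolean language is tame iff it has a near-unanimity polymorphism. In each case, all *prime implicates* of an atom (its minimal implied nontautologous clauses) belong to the family.

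A Boolean language is *Horn* if it is preserved by $\wedge$. Its prime implicates then have at most one positive literal. It is *dual Horn* if it is preserved by $\vee$.

## 3 Background on Proof Systems

**3.1 Rules and proofs.** A *rule* has finitely many constraints as premises, and a constraint or $\mathbf{false}$ as conclusion. A *system* is a set of rules. A *proof* from $\Sigma$ is a finite tree in which each node is either an *assumption* (a leaf labelled by a member of $\Sigma$) or follows from its children by a rule.

A system is *$n$-bounded* if each rule has at most $n$ premises, and *bounded* if this holds for some $n$. It is *finite* if it consists of the instances of finitely many schemata. As in [HR23], schemata may carry side conditions $x\ne0$. Every finite system is bounded.

A system is *sound* if the premises of each rule entail its conclusion. It is *sat-complete* if it proves every consequence of every satisfiable set. It is *complete* if it also proves $\mathbf{false}$ from every unsatisfiable set. A *positive* system involves only atoms and $\mathbf{false}$, and its completeness refers only to atoms.

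**3.2 Swap closure** [HR23]. For a positive system $\mathcal A$, the system $\mathrm{Swap}(\mathcal A)$ consists of $\mathcal A$ and all rules obtained from it by the transformation

$$\frac{\alpha_1\ \cdots\ \alpha_i\ \cdots\ \alpha_k}{\gamma}\quad\rightsquigarrow\quad\frac{\alpha_1\ \cdots\ \neg\gamma\ \cdots\ \alpha_k}{\neg\alpha_i}.$$

The premise $\neg\gamma$ is omitted if $\gamma$ is $\mathbf{false}$. The system $\mathrm{Full}(\mathcal A)$ contains, in addition, the rules $\alpha,\neg\alpha\,/\,\mathbf{false}$. If $\mathcal A$ is finite, then so are both closures.

**3.3 Separate single use.** A positive system is *single use* if everything provable from a set has a proof from that set in which no assumption occurs twice. (The definition in [HR23] is at least as restrictive.) It is *separately single use* if the following hold for every set $\Phi$ of atoms and all atoms $\beta,\varphi$.

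- **(S1)** If $\Phi$ is satisfiable and $\Phi\cup\{\beta\}$ is not, then $\mathbf{false}$ has a proof from $\Phi\cup\{\beta\}$ in which $\beta$ is assumed exactly once.
- **(S2)** If $\Phi\cup\{\beta\}$ is satisfiable and entails $\varphi$, while $\Phi\not\models\varphi$, then $\varphi$ has a proof from $\Phi\cup\{\beta\}$ in which $\beta$ is assumed exactly once.

A sound and complete single-use system clearly has both properties.

## 4 Negation in the Armstrong Context

The first two results hold in any *Armstrong context* [Fag82, HR23]. The atoms may be any sentences such that each satisfiable set of atoms has a model satisfying only the atoms which that set entails. Negated atoms are kept formally distinct from atoms. The set of atoms in $\Sigma$ is denoted $\Sigma^+$.

**4.1 Lemma — Entailment with negation** [HR23, Sec. 5].

(a) *If $\Sigma$ is satisfiable and entails an atom $\varphi$, then $\Sigma^+\models\varphi$.*

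(b) *If $\Sigma\models\neg\beta$ and $\Sigma^+\cup\{\beta\}$ is satisfiable, then $\Sigma^+\cup\{\beta\}\models\varphi$ for some $\neg\varphi\in\Sigma$.*

(c) *If $\Sigma^+$ is satisfiable and $\Sigma$ is not, then $\Sigma^+\models\varphi$ for some $\neg\varphi\in\Sigma$.*

*Proof.* An Armstrong model of $\Phi$ satisfies $\neg\varphi$ exactly when $\Phi\not\models\varphi$. Apply this to $\Sigma^+$ for (a) and (c), and to $\Sigma^+\cup\{\beta\}$ for (b). ∎

**4.2 Theorem — Exact criterion for swapping.** *For a sound and complete positive system $\mathcal A$, both closures are sound, and the following are equivalent.*

(a) *$\mathcal A$ is separately single use.*

(b) *$\mathrm{Swap}(\mathcal A)$ is sat-complete.*

(c) *$\mathrm{Full}(\mathcal A)$ is complete.*

*Proof.* Soundness follows by contraposition.

(a)⇒(b). Let $\Sigma$ be satisfiable. Its positive consequences are provable by 4.1(a). Suppose that $\Sigma\models\neg\beta$. By 4.1(b), either (S1) applies to $\Sigma^+$ and $\beta$, or (S2) applies with some $\neg\varphi\in\Sigma$. In the resulting proof, swap every rule on the branch from $\beta$ to the root, and reverse that branch. The side proofs assume only members of $\Sigma^+$, so the result proves $\neg\beta$ from $\Sigma$. This is the contrapositioning of [HR23].

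(b)⇒(a). In (S1), take a proof of $\neg\beta$ from $\Phi$. In (S2), take one from the satisfiable set $\Phi\cup\{\neg\varphi\}$. A rule of $\mathrm{Swap}(\mathcal A)$ has at most one negative premise, and has none unless its conclusion is negative. The negative nodes therefore form a single path from the root, and all side proofs are $\mathcal A$-proofs from $\Phi$.

Undoing the swaps on this path gives an $\mathcal A$-proof which assumes $\beta$ once. It proves $\varphi$ if the path ends at the assumption $\neg\varphi$, and $\mathbf{false}$ otherwise. The first outcome is impossible in (S1), and soundness excludes the second in (S2).

(b)⇔(c). A proof from a satisfiable set cannot use a rule with conclusion $\mathbf{false}$, so (c) implies (b). The converse follows from 4.1(c) and the completeness of $\mathcal A$. ∎

For granule languages, the existence of suitable rules can now be reduced to a question about valuations.

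**4.3 Threads.** Let $\Phi$ be a set of atoms. A *thread of width $n$* from $\beta$ to $\varphi$ over $\Phi$ is a sequence of atoms $\beta=\psi_0,\dots,\psi_m=\varphi$, together with sets $\Delta_1,\dots,\Delta_m$ of at most $n$ atoms each, such that

$$\Phi\Vdash\Delta_j\qquad\text{and}\qquad\Delta_j\cup\{\psi_{j-1}\}\Vdash\psi_j\qquad(1\le j\le m).$$

Every member of a thread satisfies

$$\Phi\cup\{\beta\}\Vdash\psi_j\qquad\text{and}\qquad\Phi\cup\{\psi_j\}\Vdash\varphi.\tag{4-1}$$

A rule $\Delta/\psi$ on atoms is *pointwise valid* if $\Delta\Vdash\psi$.

**4.4 Lemma — Necessity of threads.** *Suppose that $\Gamma$ has an $n$-bounded, sound and sat-complete system for all constraints. Let $\Phi$ be a set of atoms, and let $\beta,\varphi$ be atoms.*

(a) *If $\Phi$ is satisfiable and $\Phi\Vdash\varphi$, then $\varphi$ has a proof from $\Phi$ by pointwise valid rules with at most $n$ premises.*

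(b) *If $\Phi\cup\{\beta\}$ is satisfiable, $\Phi\cup\{\beta\}\Vdash\varphi$ and $\Phi\nVdash\varphi$, then there is a thread of width $n$ from $\beta$ to $\varphi$ over $\Phi$.*

*Proof.* (a) Every node of a proof from $\Phi$ holds in $\mathrm{Sol}(\Phi)$. By 4.1(a) and 2.3, deleting the negative premises and their subproofs leaves pointwise valid rules.

(b) The set $\Phi\cup\{\neg\varphi\}$ holds in $\mathrm{Sol}(\Phi)$ and entails $\neg\beta$. Take a proof of this entailment. Each of its positive nodes is a pointwise consequence of $\Phi$.

Start at the root, with $\psi_0=\beta$. Suppose that a node $\neg\psi_j$ has been reached with $\Phi\cup\{\beta\}\Vdash\psi_j$. If it is an assumption, then $\psi_j=\varphi$ and the thread is complete. Otherwise, let $\Delta_{j+1}$ be the set of its positive premises. The set $\Delta_{j+1}\cup\{\psi_j\}$ holds in $\mathrm{Sol}(\Phi\cup\{\beta\})$, so it is satisfiable. By 4.1(b) and 2.3, some premise $\neg\psi_{j+1}$ has $\Delta_{j+1}\cup\{\psi_j\}\Vdash\psi_{j+1}$. Continue at that premise. ∎

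**4.5 Lemma — Sufficiency of threads.** *Suppose that $D=\{0,1\}$, or that $x=0$ is expressible. Suppose also that, for a fixed $n$, a thread of width $n$ exists whenever $\Phi\cup\{\beta\}\Vdash\varphi$. Then $\Gamma$ has a finite positive system $\mathcal P$ which is sound, complete and separately single use. Hence $\mathrm{Full}(\mathcal P)$ is finite, sound and complete.*

*Proof.* Let $\mathcal P$ consist of

- all pointwise valid rules with at most $n+1$ premises;
- the rules $\varepsilon/\mathbf{false}$, for unsatisfiable atoms $\varepsilon$ with at most one name.

Up to renaming, there are finitely many such rules. The first kind is closed under all substitutions, and the second under substitution of granules other than $0$. Thus $\mathcal P$ is finite and sound.

Every atom $\varphi$ with $\Psi\Vdash\varphi$ is provable from $\Psi$, by induction on $|\Psi|$. If $\Psi$ is empty, use a rule without premises. Otherwise, write $\Psi=\Phi\cup\{\beta\}$ with $\beta\notin\Phi$, take a thread over $\Phi$, and prove the members of each $\Delta_j$ from $\Phi$ by induction. This proof assumes $\beta$ exactly once, which also gives (S2).

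For completeness and (S1), it remains to show that an unsatisfiable $\Psi$ has some $\varepsilon$ as a pointwise consequence. If $\mathrm{Sol}(\Psi)=\emptyset$, take any valuation and an atom of $\Psi$ which it falsifies, and replace the names of that atom by their values.

Otherwise, by 2.3, $\Psi\Vdash g=0$ for some name $g$, and it suffices to express $g=0$. In the Boolean case, change the value of $g$ in a solution $s$. Some atom of $\Psi$ becomes false. Replacing its other names by their values under $s$ gives the required atom. ∎

## 5 Inference for Tame Languages

**5.1 Context.** In 5.2–5.5, $\Gamma$ is tame and $\Phi$ is a set of atoms with $\mathrm{Sol}(\Phi)\ne\emptyset$. A clause is *$c$-supported* if it follows pointwise from at most $c$ atoms, each of which is a pointwise consequence of $\Phi$. The goal is to support every implied clause with a bound independent of $\Phi$. The difficulty is that the clause itself need not be expressible.

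Case (P) is obtained from case (N) by exchanging $0$ and $1$, so only (B) and (N) are treated. Let $F$ be the set of prime implicates of the individual atoms of $\Phi$. In case (B), form the graph on literals with edges $\ell\to\ell'$ and $\neg\ell'\to\neg\ell$ for each two-literal clause $\neg\ell\vee\ell'$ in $F$. In case (N), form the graph on names whose edges are the implications in $F$.

**5.2 Lemma — Paths in case (N).** *If there is a path from $x$ to $y$, then $x\to y$ is $1$-supported.*

*Proof.* First consider a single edge $x\to y$, a prime implicate of $\alpha\in\Phi$. By primality, $\alpha$ has solutions $s_1$ and $s_3$ in which $(x,y)$ is $(0,0)$ and $(1,1)$, respectively.

Suppose that $\alpha$ also has a solution $s_2$ giving $(0,1)$. Since $\Gamma$ is Horn, taking meets ensures $s_1\le s_2\le s_3$. Replace each name by $0$, $x$, $y$ or $1$, according as its values under these three solutions are $000$, $001$, $011$ or $111$. The resulting atom expresses $\mathsf{Sub}(x,y)$.

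Otherwise $\alpha\Vdash x=y$. Arrange $s_1\le s_3$, and replace each name other than $y$ by $0$, $x$ or $1$ in the same way. The result expresses $x=y$.

For a nontrivial path, therefore, either $\mathsf{Sub}$ is expressible, or equality is expressible and $\Phi$ forces equality along the whole path. One atom on the endpoints suffices in either case. ∎

**5.3 Lemma — Isolating a step in case (B).** *Let $\alpha\in\Phi$. For literals on its names, write $\ell\le m$ if $\alpha\Vdash\ell\to m$, and $\ell<m$ if, in addition, $m\not\le\ell$. Call a literal* free *if it takes both values on solutions of $\alpha$.*

(a) *Let $\ell<\ell'$ be free literals on names $x,y$, with no literal strictly between them. Then*

$$(\ell\to\ell')\wedge[x\ne x']\wedge[y\ne y']$$

*is expressible, where a bracketed conjunct is present only if $\alpha$ forces it for some name $x'$ or $y'$ of $\alpha$.*

(b) *Let $x$ be a free name. If $\alpha\Vdash x\ne x'$ for some name $x'$, then inequality is expressible. If there is no such $x'$, but $\alpha\Vdash x=y$ for another name $y$, then equality is expressible.*

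*Proof.* The prime implicates of $\alpha$ have at most two literals, which has two consequences. First, a set of literals is consistent with $\alpha$ if every subset of size at most two is. Second, if $\ell$ is free, a solution remains a solution when all $m\ge\ell$ are made true.

The *class* of $\ell$ is the set of names equivalent under $\alpha$ to $\ell$ or to $\neg\ell$. Take $\ell,\ell'$ as in (a), or $\ell=\ell'=x$ for (b), and put

$$S=\{m:m>\ell\}\cup\{\neg m:m<\ell'\}.$$

The first part is true whenever $\ell$ is true, and the second whenever $\ell'$ is false. A conflict between the parts would give $\ell<m_1\le m_2<\ell'$, which is excluded. Hence some solution $s$ satisfies $S$.

Making all $m\ge\ell$ true changes $s$ only on the class of $\ell$, and gives $(\ell,\ell')=(1,1)$. Making all $m\le\ell'$ false changes $s$ only on the class of $\ell'$, and gives $(0,0)$. In (a), $s$ itself gives $(0,1)$.

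Consequently, replacing every name outside the two classes by its value under $s$ yields an atom which expresses the projection of $\alpha$ to these classes. In (a) the classes are distinct, since $\ell\le\neg\ell$ would contradict freeness. Now identify the names which $\alpha$ forces to be equal. For the last assertion of (b), keep $y$ separate. ∎

**5.4 Lemma — Paths in case (B).** *If there is a path from $\ell$ to $\ell'$, then $\ell\to\ell'$ is $14$-supported.*

*Proof.* By primality, the endpoints of an edge are free in the atom which supplies it. Subdivide the edges within those atoms to obtain a sequence $\ell=\ell_0,\dots,\ell_h=\ell'$ in which each step is either an equivalence on distinct names or a *strict* step as in 5.3(a).

Call a name $x$ *paired* if $\Phi\Vdash x\ne x'$ for some name $x'$. The *type* of a literal records its sign and whether its name is paired. There are four types.

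Let $\ell_i\to\ell_{i+1}$ be the first strict step, and let $\ell_j$ be the last literal in the sequence with the type of $\ell_{i+1}$. In the atom of 5.3(a), replace $y$ by the name of $\ell_j$. If $y'$ occurs, then that name is paired; replace $y'$ by a partner of it. The new atom is a pointwise consequence of $\Phi$ and implies $\ell_i\to\ell_j$. Repeat from $\ell_j$.

Each such jump exhausts a type. There are thus at most four jumps, and at most five remaining runs of equivalence steps. Consider a nonempty run from a literal on $x$ to a literal on $y$.

- If their signs differ, then some step changes sign. By 5.3(b), the atom $x\ne y$ is available.
- If their signs agree, then $\Phi\Vdash x=y$. Apply 5.3(b) to the first step. Either the atom $x=y$ is available, or $x$ has a partner $x'$ and the two atoms $x\ne x'$ and $y\ne x'$ are available.

At most $4+5\cdot2$ atoms are used. ∎

**5.5 Proposition — Bounded support.** *Every clause $C$ with $\Phi\Vdash C$ is $(2r+30)$-supported.*

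*Proof.* In case (B), consider the literals reachable from the unit clauses of $F$ and from the negations of the literals of $C$. If they included no complementary pair, making them true in a solution of $\Phi$ would give a solution falsifying $C$. So they include such a pair. Hence $C$ follows from two path implications and at most two atoms of $\Phi$ which supply unit clauses. Apply 5.4.

In case (N), assign $1$ exactly to the names reachable from the positive unit clauses of $F$ and from the names negated in $C$. Either this valuation falsifies a negative clause of $F$, or it is a solution, in which case a positive literal of $C$ is reachable. Hence $C$ follows from at most $r$ path implications and at most $r+1$ atoms of $\Phi$. Apply 5.2. ∎

**5.6 Theorem — Finite systems for tame languages.** *Every tame language has a finite positive system which is sound, complete and separately single use. Its full swap closure is sound and complete for all constraints.*

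*Proof.* Let $\Phi\cup\{\beta\}\Vdash\varphi$. By 4.5, it suffices to find a one-step thread of width $(2r+30)4^r$. If $\mathrm{Sol}(\Phi)=\emptyset$, let $\Delta_1$ consist of a false atom without names, obtained as in 4.5.

Otherwise, let $W$ be the set of names of $\beta$ and $\varphi$, so that $|W|\le2r$. For each assignment on $W$ which does not extend to a solution of $\Phi$, apply 5.5 to the clause excluding it. Let $\Delta_1$ be the union of the supporting sets. Every solution of $\Delta_1$ agrees on $W$ with a solution of $\Phi$. Hence $\Delta_1\cup\{\beta\}\Vdash\varphi$. ∎

Separate single use cannot be replaced by single use in this theorem.

**5.7 Proposition — A tame language without single-use systems.** *Let $\Gamma$ consist of $\mathsf{Sub}$, $\mathsf{Disj}$, and the four-place relation $x\le y\wedge z\le w$. No bounded positive system for $\Gamma$ is sound, sat-complete and single use.*

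*Proof.* Suppose that there is an $n$-bounded one, with $n\ge1$. Put $m=8n$ and $N=m^2$. Call $x_{t-1}\le x_t$ *link* $t$, for $1\le t\le2N$. Assign links $1,\dots,N$ to the cells of an $m\times m$ grid row by row, and links $N+1,\dots,2N$ column by column. Identify each cell with the atom asserting its two links, and let $\Phi$ be the set of cells.

The set $\Phi$ is satisfiable and entails $\varphi=\mathsf{Sub}(x_0,x_{2N})$. Let $s_t$ assign $1$ exactly to the names $x_j$ with $j<t$. It falsifies $\varphi$ and link $t$, but no other link. Thus a single-use proof of $\varphi$ assumes each cell exactly once.

Move away from the root, always to a child with the most assumptions. This reaches a node $\psi$ whose set $S$ of assumptions satisfies

$$4m=N/(2n)<|S|\le N/2.$$

By 2.3, $S\Vdash\psi$ and $(\Phi\setminus S)\cup\{\psi\}\Vdash\varphi$. So $s_t$ falsifies $\psi$ exactly when the cell of link $t$ lies in $S$.

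Since $\psi$ has at most four names, its value under $s_t$ changes at most four times as $t$ increases. Hence $S$ splits at most four rows and at most four columns. Both $S$ and its complement have more than $4m$ cells. Some row therefore lies wholly in $S$ and some column wholly outside it, which is impossible. ∎

## 6 Limits of Inference Involving Negation

**6.1 Loose sets.** A set of atoms is *loose* if every name takes at least two values on its solutions. A loose set is satisfiable. In the Boolean case, looseness is preserved when $0$ and $1$ are exchanged.

**6.2 Lemma — Predicates in a Horn language.** *If $\Gamma$ is Horn but not tame, then $\mathsf{Sub}$ and $\mathsf{Disj}$ are expressible. So is a ternary relation $M$ which contains $000$, $100$, $010$ and $111$, but not $110$.*

*Proof.* Some relation of $\Gamma$ has a prime implicate $x_1\wedge\dots\wedge x_k\to y$ with $k\ge2$. By primality, it has solutions $s',s'',s$ with $x_3=\dots=x_k=1$ in which $(x_1,x_2,y)$ is $100$, $010$ and $111$, respectively. Taking meets ensures $s',s''\le s$.

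Replace each name by $0$, $1$, $x_1$, $x_2$ or $y$, according as its values under $(s',s'',s)$ are $000$, $111$, $101$, $011$ or $001$. This gives $M(x_1,x_2,y)$, with $000\in M$ by closure under meets.

Now $M(x,y,0)$ expresses $\mathsf{Disj}(x,y)$. The relation $\mathsf{Sub}(x,y)$ is expressed by $M(1,x,y)$ if $101\in M$, and by $M(x,y,x)$ otherwise. ∎

The next lemma is the core of the lower bound. Its premises form a long chain which uses $\beta$ many times. A thread would have to retain the content of $\beta$ while recording its progress along the chain. The atoms $\beta$ and $\varphi$ are chosen extremally, so that no atom can do both.

**6.3 Lemma — Absence of threads.** *Let $\Gamma$ be Horn but not tame. For each $n$ there are $\Phi,\beta,\varphi$ such that $\Phi\cup\{\beta\}$ is loose, $\Phi\cup\{\beta\}\Vdash\varphi$ and $\Phi\nVdash\varphi$, but there is no thread of width $n$ from $\beta$ to $\varphi$ over $\Phi$.*

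*Proof.* Let $v$ be greatest such that $\mathsf{Disj}_v$ is expressible. By 6.2, $2\le v\le r$. Let $\varphi$ express $\mathsf{Disj}_v(a_1,\dots,a_v)$.

Call an atom $\gamma(\bar a,\bar e)$, with names among $a_1,\dots,a_v,e_1,\dots,e_w$, a *$w$-gate* if

1. $\gamma(\bar1,\bar e)$ is true iff $\bar e=\bar1$;
2. $\gamma(\bar a,\bar1)$ is true for all $\bar a$;
3. $\gamma(\bar0,\bar0)$ is true.

An atom expressing $\mathsf{Sub}(a_1,e_1)$ is a $1$-gate. Every $e_i$ must occur in a $w$-gate, so $w\le r$. Let $\beta$ be a $w$-gate with $w$ greatest.

*The premises.* Call $\bar c=(c_1,\dots,c_{v+w})=(\bar a,\bar e)$ the *controls*. Put $L=r(n+2)+1$ and $N=(v+w)L$, and let $i(t)\in\{1,\dots,v+w\}$ be congruent to $t$ modulo $v+w$. Take new names $u_1,\dots,u_N,y_1,\dots,y_{N-1}$, and let $y_0$ and $y_N$ be the constants $1$ and $0$. Using 6.2, put

$$\Phi=\{\mathsf{Sub}(c_{i(t)},u_t),\ M(u_t,y_{t-1},y_t):1\le t\le N\}.$$

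In a solution of $\Phi\cup\{\beta\}$ with $\bar a=\bar1$, all controls would be $1$, then all $u_t$, and then all $y_t$. Since $y_N=0$, it follows that $\Phi\cup\{\beta\}\Vdash\varphi$.

For $1\le t\le N$, let $s[t,\bar c]$ be the valuation with control values $\bar c$ in which $u_j=1$ iff $j\ne t$, $y_j=1$ iff $j<t$, and all other names are $0$. It satisfies every $M$-atom of $\Phi$, and it is a solution of $\Phi$ iff $c_{i(t)}=0$.

Taking $\bar c=(\bar1,\bar0)$ shows that $\Phi\nVdash\varphi$. The valuations $s[t,\bar0]$ solve $\Phi\cup\{\beta\}$. They give $0$ to each control, and both values to each name $u_j$ and $y_j$. Further solutions of $\Phi\cup\{\beta\}$ have one $a_i$ equal to $0$ and all other controls equal to $1$. Since $v\ge2$, the set $\Phi\cup\{\beta\}$ is loose.

*Blocks.* Divide $\{1,\dots,N\}$ into $L$ consecutive *blocks* of length $v+w$. An atom *avoids* a block $I$ if it contains no name $u_t$ or $y_t$ with $t\in I$. Each atom avoids all but at most $r$ blocks.

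If $\psi$ avoids $I$, then its value under $s[t,\bar c]$ is the same for all $t\in I$. Denote this value by $\psi[I,\bar c]$. For $\bar c\ne\bar1$, it is the value of $\psi$ under a solution of $\Phi$, because each block uses every control.

*Claim 1. If $\Phi\Vdash\delta$ and $\delta$ avoids $I$, then $\delta[I,\bar1]$ is true.*

The condition $\delta[I,\bar c]$ on $\bar c$ is expressible, by substituting constants in $\delta$. It is true for all $\bar c\ne\bar1$. If it were false at $\bar1$, it would be $\mathsf{Disj}_{v+w}$, contrary to the choice of $v$.

*Claim 2. If $\Phi\cup\{\beta\}\Vdash\psi$ and $\Phi\cup\{\psi\}\Vdash\varphi$, then $\psi[I,\bar1]$ is the same for all blocks $I$ which $\psi$ avoids.*

Let $I<J$ be two such blocks. On the names of $\psi$, the valuations for $I$ and $J$ differ only at the $y_j$ lying between the blocks. Replace all of these by one new name $y$, and replace the other non-control names by their common values. This gives an atom $\chi(\bar a,\bar e,y)$ with

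$$\chi(\bar c,0)=\psi[I,\bar c],\qquad\chi(\bar c,1)=\psi[J,\bar c].$$

The following hold for both values of $y$. By the first hypothesis and conditions 2 and 3, $\chi(\bar0,\bar0,y)$ is true, as is $\chi(\bar a,\bar1,y)$ for $\bar a\ne\bar1$. By the second hypothesis, $\chi(\bar1,\bar e,y)$ is false for $\bar e\ne\bar1$.

If $\chi(\bar1,\bar1,y)$ is true for $y=1$ and false for $y=0$, then $\chi$ is a $(w+1)$-gate. If it is true for $y=0$ and false for $y=1$, then $\chi(\bar a,\bar1,y)$ expresses $\mathsf{Disj}_{v+1}$. Both are impossible, which proves the claim.

*Conclusion.* Suppose that a thread of width $n$ exists. It is shown by induction that $\psi_j[I,\bar1]$ is true for every block $I$ which $\psi_j$ avoids. This holds for $\psi_0=\beta$.

For the step, since $L>r(n+2)$, some block $I$ is avoided by $\psi_{j-1}$, by $\psi_j$ and by all members of $\Delta_j$. For $t\in I$, the valuation $s[t,\bar1]$ satisfies $\psi_{j-1}$ by induction and $\Delta_j$ by Claim 1. It therefore satisfies $\psi_j$. By (4-1), Claim 2 extends this to every block which $\psi_j$ avoids.

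Thus $\varphi$ is true at $\bar a=\bar1$, a contradiction. ∎

The remaining languages define linear equations. They are handled by the formulas of [Tse68] and the measure argument of [BW01]. The lemma is stated for arbitrary $D$, for use in Sec. 7.

**6.4 Lemma — Languages which define equations.** *Let $h$ map $B\subseteq D$ onto a nontrivial abelian group, and suppose that $\{(x,y,z)\in B^3:h(x)+h(y)=h(z)\}$ is definable. Suppose also that there is an atom $\alpha(z,\bar x)$ such that, with $z$ restricted to $B$:*

- *its truth depends on $z$ only through $h(z)$;*
- *each value of $z$ occurs in a solution, and each name of $\bar x$ is nonzero in some solution;*
- *$\alpha(b,\bar p)$ is true and $\alpha(b',\bar p)$ is false for some $b,b'\in B$ and some $\bar p$.*

*Then no bounded system for $\Gamma$ is sound and sat-complete.*

*Proof.* Given a bound $n$, put $N=r(n+1)+3$. Take new names $z'$ and $x_{ij}=x_{ji}$, one for each edge of the complete graph on $\{1,\dots,N\}$. At vertex $i$, impose the following equation over $B$, where brackets denote indicators:

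$$\sum_{j>i}h(x_{ij})-\sum_{j<i}h(x_{ij})+[i=1]\,h(z)-[i=2]\,h(z')=0.$$

Addition defines zero, negation and longer sums. So this equation is defined by a set $\Phi_i$ of atoms, whose auxiliary names are private to $i$. Replace by the constant $0$ any private name which is zero in all solutions of $\Phi_i$. Put $\Phi=\{\alpha(z',\bar x)\}\cup\bigcup_i\Phi_i$. Summing the equations gives $h(z)=h(z')$, so $\Phi\Vdash\alpha(z,\bar x)$.

Any solution of a single $\Phi_i$, restricted to its own names, extends to a solution of $\Phi$. Indeed, take $z=z'$ in $B$, solve the other equations along a spanning tree of the remaining vertices, and then choose the private names and $\bar x$. Hence every name is nonzero in some solution, and $\Phi$ is satisfiable.

Call a valuation *admissible* if it satisfies $\alpha(z',\bar x)$ and maps $z$, $z'$ and all $x_{ij}$ into $B$. Let $\mu(\psi)$ be the least size of a set $S$ of vertices such that every admissible solution of $\bigcup_{i\in S}\Phi_i$ satisfies $\psi$. Members of $\Phi$ have $\mu\le1$, and $\mu$ is subadditive along pointwise valid rules. Moreover $\mu(\alpha(z,\bar x))=N$. For if a vertex $i$ is omitted, one may put $z'=b$, $z=b'$ and $\bar x=\bar p$, and use $x_{ij}$ to satisfy the equation at each $j\ne i$.

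No atom $\psi$ has $r<\mu(\psi)<N-r$. Otherwise, take a set $S$ attaining $\mu(\psi)$. There is an $i\in S$ with no private name in $\psi$, and a $j\notin S$ with $x_{ij}$ not in $\psi$. By minimality, some admissible valuation falsifies $\psi$ and satisfies $\Phi_{i'}$ for all $i'\in S\setminus\{i\}$. Changing $x_{ij}$ within $B$, and the private names of $i$, makes it satisfy $\Phi_i$ as well. It still falsifies $\psi$, contrary to the choice of $S$.

Since $nr<N-r$, it follows by induction that pointwise valid rules with at most $n$ premises derive from $\Phi$ only atoms with $\mu\le r$. They do not derive $\alpha(z,\bar x)$, and 4.4(a) completes the proof. ∎

The classification may now be assembled.

**6.5 Theorem — Classification of Boolean languages.** *For a finite Boolean language $\Gamma$, the following are equivalent.*

(a) *Some bounded system is sound and sat-complete for all constraints.*

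(b) *Some finite system is sound and complete for all constraints.*

(c) *Some finite positive system is sound, complete and separately single use.*

(d) *$\Gamma$ is tame; equivalently, it has a near-unanimity polymorphism.*

*Proof.* The implication (d)⇒(c) is 5.6, (c)⇒(b) follows from 4.2, and (b)⇒(a) is immediate. It remains to refute (a) when $\Gamma$ is not tame.

If $\Gamma$ is Horn, apply 6.3 and 4.4(b). The conclusion of 6.3 is invariant under exchanging $0$ and $1$, so this also covers dual Horn languages.

Otherwise, $\Gamma$ is neither Horn, dual Horn nor of type (B). By Schaefer's representation theorem [Sch78], either every Boolean relation is definable (with constants), or each relation of $\Gamma$ is the solution set of a linear system over $\mathbb Z_2$.

In the latter case, since (B) fails, some nonempty relation of $\Gamma$ implies an equation whose support is minimal and has size at least three. Its projection to that support is the solution set of the equation. Substituting zeros defines $x+y+z=c$ for some $c$. If $c=1$, putting $z=0$ defines inequality, and composing with inequality gives the equation with $c=0$. So addition in $\mathbb Z_2$ is definable in both cases.

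Since (B) fails, some nonempty relation of $\Gamma$ is not a product of unary relations. Put the appropriate constants in its constant coordinates and distinct names in the others. The resulting atom $\alpha$ is not always true, and each of its names takes both values on its solutions. Some two assignments which differ in a single name $z$ give it different values. Now 6.4 applies, with $B=\{0,1\}$ and $h$ the identity. ∎

**6.6 Examples — Extending subsumption and disjointness.** Since $\mathsf{Disj}$ is not of type (P), the tame extensions of $\{\mathsf{Sub},\mathsf{Disj}\}$ are the two kinds listed in Sec. 1. Complement and binary cover may be added, and so may $\mathsf{Disj}_3$, but $\mathsf{Disj}_3$ cannot be added together with either of the others.

None of $g\subseteq g_1\cup g_2$, $g=g_1\cup g_2$, or the disjoint version of the latter is tame. A sublanguage of a tame language is tame, so no finite pointwise extension of these predicates has a finite complete system. This statement concerns arbitrary sets of such constraints, not syntactically restricted families of schemata.

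**6.7 Example — Positive completeness does not suffice.** Let $\Gamma$ consist of the relation $H(x,y,z)$ given by $x\wedge y\to z$. Take the axioms $H(x,y,x)$, $H(x,y,y)$ and $H(x,y,1)$, and the rules

$$\frac{H(x,y,u)\quad H(x,y,v)\quad H(u,v,z)}{H(x,y,z)}\qquad\frac{H(x,y,0)}{H(x,y,z)}\qquad\frac{H(g,g,0)}{\mathbf{false}}\ (g\ne0).$$

Given $\Phi,x,y$, let $Z$ be the set of $z$ for which $H(x,y,z)$ is provable. Either $Z$ contains every granule, or its indicator is a solution of $\Phi$ with $x=y=1$. Hence every pointwise consequence is provable, and this sound positive system is complete. By 6.5, no bounded sound system for both signs is sat-complete.

The completeness theorem for the full swap closure in [HR23, Sec. 6] uses single use in its proof, although its statement does not repeat that hypothesis. This example shows that some such hypothesis is needed.

## 7 Inference for Granules with Several Zones

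In this section $D$ is any finite set of zones, such as exterior, boundary and interior.

**7.1 Saturation.** Let $\mathbf A$ be the algebra on $D$ whose operations are the idempotent polymorphisms of $\Gamma$. The *$k$-saturation* $\Gamma^{(k)}$ consists of all relations of arity at most $k$ which are invariant under $\mathbf A$. Equivalently, these are the relations of arity at most $k$ which are definable, in the sense of 2.2, from $\Gamma$ and equality [Gei68].

**7.2 Summary — Results from universal algebra.** Let $\mathcal V$ be the variety generated by $\mathbf A$. Since $\mathbf A$ is finite, idempotent and finitely related, the following results apply.

(a) If $\mathcal V$ is congruence distributive, then $\mathbf A$ has a near-unanimity operation [Bar13].

(b) If $\mathcal V$ is not congruence meet-semidistributive, then a subalgebra of $\mathbf A$ has a homomorphism onto a reduct of a nontrivial module. This includes the case in which all operations of the image are projections. See [HM88, Thm. 9.10], [Val09, Prop. 3.1] and [Sze92].

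(c) If $\mathcal V$ is not congruence modular, then there are $p,q,a,b\in D$ with the following property. In the subalgebra of $\mathbf A^2$ generated by $\{p,q\}\times\{a,b\}$, the congruence $\theta$ generated by $((q,a),(q,b))$ does not contain $((p,a),(p,b))$. This is part of the Day-quadruple criterion of [FrV09, Sec. 3].

**7.3 Theorem — Classification up to saturation.** *Let $\Gamma$ be a finite language over $D$.*

(a) *If $\Gamma$ has a near-unanimity polymorphism of arity $d+1$, then for every $k\ge d$, $\Gamma^{(k)}$ has a finite, sound and complete system for all constraints.*

(b) *If $\Gamma$ has no near-unanimity polymorphism, then for no $k\ge3$ does $\Gamma^{(k)}$ have a bounded, sound and sat-complete system for all constraints.*

*Proof.* (a) Let $\Phi\cup\{\beta\}\Vdash\varphi$ in $\Gamma^{(k)}$. If $\mathrm{Sol}(\Phi)$ is empty, a false atom gives a one-step thread. Otherwise, project $\mathrm{Sol}(\Phi)$ to the at most $2k$ names of $\beta$ and $\varphi$. A relation preserved by a $(d+1)$-ary near-unanimity operation is the conjunction of its projections to at most $d$ coordinates [BP75]. These projections are atoms of $\Gamma^{(k)}$, and they give a one-step thread of width $4^k$. Since $x=0$ is expressible, 4.5 applies.

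(b) By 7.2(a), $\mathcal V$ is not congruence distributive. A modular meet-semidistributive lattice is distributive, so 7.2(b) or 7.2(c) applies.

In the first case, let $h$ be the homomorphism and $B$ its domain. The relations $h(x)+h(y)=h(z)$ and $h(z)=h(x)$ on $B$ belong to $\Gamma^{(k)}$. Apply 6.4, with the latter as $\alpha$.

In the second case, let $T(e,y,z)$ mean $((e,y),(e,z))\in\theta$. This relation belongs to $\Gamma^{(k)}$, and it is transitive in $y,z$ for each fixed $e$. It contains $(e,y,y)$ for $e\in\{p,q\}$ and $y\in\{a,b\}$. It contains $(q,a,b)$ but not $(p,a,b)$. In particular, $p\ne q$ and $a\ne b$.

Given $n$, put $L=k(n+2)+1$ and $N=(k+1)L$. Take controls $e_0,\dots,e_k$ and names $y_1,\dots,y_{N-1}$, and let $y_0=a$ and $y_N=b$. With control indices read modulo $k+1$, put

$$\Phi=\{T(e_t,y_{t-1},y_t):1\le t\le N\}.$$

Let $\beta$ be $e_1=\dots=e_k$, and let $\varphi(e_0,e_1)$ be the projection of $\mathrm{Sol}(\Phi\cup\{\beta\})$ to $e_0,e_1$. Both are atoms of $\Gamma^{(k)}$. By transitivity, $\varphi(p,p)$ is false.

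For $\bar e\in\{p,q\}^{k+1}$, let $s[t,\bar e]$ have control values $\bar e$, with $y_j=a$ for $j<t$, $y_j=b$ for $j\ge t$, and all other names $0$. It solves $\Phi$ if the control used at $t$ has value $q$. The vector $(p,p,q,\dots,q)$ shows that $\Phi\nVdash\varphi$. The vectors $(q,\dots,q)$, $(p,q,\dots,q)$ and $(q,p,\dots,p)$ show that $\Phi\cup\{\beta\}$ is loose. By 4.4(b), it remains to exclude a thread of width $n$.

Use blocks of length $k+1$, with avoidance and $\psi[I,\bar e]$ defined as in 6.3. A pointwise consequence $\delta$ of $\Phi$ has at most $k$ names, so it omits some control. Setting that control to $q$ shows that $\delta[I,\bar p]$ is true whenever $\delta$ avoids $I$.

It is shown by induction that each member $\psi_j$ of a thread has exactly the names $e_1,\dots,e_k$, and is true when all of them equal $p$. This holds for $\beta$. For the step, choose a block $I$ avoided by $\psi_j$ and by all members of $\Delta_j$. Then $\psi_j[I,\bar p]$ is true.

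For $i\ge2$, changing $e_i$ to $q$ gives a solution of $\Phi$ which falsifies $\varphi$, and hence $\psi_j$, by (4-1). So $e_i$ occurs in $\psi_j$. Also by (4-1),

$$\psi_j[I,(p,p,q,\dots,q)]\text{ is false},\qquad\psi_j[I,(p,q,q,\dots,q)]\text{ is true}.$$

So $e_1$ occurs as well, and there is no room for any other name. This completes the induction. Since $\varphi(p,p)$ is false, the thread cannot end at $\varphi$. ∎

**7.4 Example — The need for saturation.** Let $D=\{0,1,2\}$, and write $y\sim z$ if both are zero or both are nonzero. Let $\Gamma$ consist of the relation

$$P(f,e,y,z):\qquad f=2\ \wedge\ (e=2\to y\sim z).$$

A chain of atoms $P(2,e_t,y_{t-1},y_t)$ from $y_0=0$ to $y_m=1$ defines "not all of $e_1,\dots,e_m$ equal $2$". No $m$-ary near-unanimity operation preserves this relation, so $\Gamma$ has no near-unanimity polymorphism. Nevertheless, $\Gamma$ has a finite, sound and complete system. Since $P(2,2,x,0)$ expresses $x=0$, it suffices by 4.5 to find threads of width $2$.

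Let $\Psi=\Phi\cup\{\beta\}\Vdash\varphi=P(f,e,y,z)$, and let $f'$ be the first argument of $\beta$. Let $K$ consist of $2$ and all first arguments in $\Psi$. If $K$ contains $0$ or $1$, then one atom of $\Psi$ has no solution, and one step suffices. Assume otherwise.

For a granule $g\notin\{0,1\}$, form a graph $G_g$ on the granules. It has an edge $y_1z_1$ for each $P(f_1,e_1,y_1,z_1)\in\Psi$ with $e_1\in K\cup\{g\}$, and an edge from $1$ to each member of $K\cup\{g\}$. If $G_g$ does not connect $0$ to $1$, solutions of $\Psi$ are obtained by giving $2$ exactly to $K\cup\{g\}$, and giving the other granules $0$ or $1$ component by component. The choice is free except on the components of $0$ and $1$.

Hence one of the following holds:

1. $G_2$ connects $0$ to $1$;
2. $f\in K$ and $e\in\{0,1\}$;
3. $f\in K$, $e\notin\{0,1\}$, and $G_e$ connects $y$ to $z$ or $0$ to $1$.

Case 2 needs one step. In cases 1 and 3, let $g$ be $2$ or $e$, respectively, and take a simple path witnessing the connection. From $\beta$, pass to $P(f',g,u,u')$, where $uu'$ is the edge supplied by $\beta$ if it lies on the path, and $u=u'$ is any vertex of the path otherwise. Extend the segment from $u$ to $u'$ one edge at a time, at either end, and finally pass to $\varphi$. Each step uses at most two members of $\Phi$: one to supply an edge, and one to place a granule in $K$.

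## 8 Relationship to Other Work

The closest work is [HR23], which builds on [AP88]. Swapping, contrapositioning and Lemma 4.1 come from there. Theorem 4.2 is an elementary sharpening of that argument, and the language treated there is one tame instance of 6.5.

Systems without discharge of assumptions are called *direct* in the study of syllogistic logic. Pratt-Hartmann and Moss [PM09] give complete direct systems for the classical syllogistic and for its extension by complemented nouns. Apart from constants and nonemptiness, these are two tame languages. They also prove that a relational fragment has no complete direct system, and [PH10] and [KM18] prove such results for other fragments. Lower bounds on the number of premises appear earlier for database dependencies [CFP84]. These results concern particular languages. Kruckman and Moss [KM18, Sec. 1.5] ask for a general explanation of which logics have such systems, and 6.5 supplies one for pointwise predicates on sets with constants.

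If rules are read as propositional Horn clauses, inference in the swap closure is unit propagation. Sat-completeness is thus a form of propagation completeness, whose cost in formula size is studied in [KS20].

The connection between near-unanimity and local consistency is classical [BP75, FeV98], and 7.3(a) is a direct use of it. The additional work in Sec. 5 is needed because the projections used there need not belong to the given language. Definability without quantifiers but with fixed values is studied in [NZ09]. The method of 6.4 is standard [Tse68, BW01], as is the failure of bounded local reasoning for equations [FeV98]. Families of equivalence relations arising from non-modularity are used for hardness results in [BCV13]. The lower-bound arguments specific to this paper are the thread constructions in 6.3 and 7.3(b).

## 9 Conclusions and Further Directions

Three contributions have been made.

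**Classification for set-valued granules.** A finite language of pointwise set predicates, with $\bot$ and $\top$, has a finite, sound and complete direct system for both signs exactly when it has a near-unanimity polymorphism.

**Exact criterion for swapping.** For a sound and complete positive system in an Armstrong context, separate single use characterizes completeness of the full swap closure. It applies to languages for which no finite, sound and complete single-use system exists.

**Classification up to saturation.** For any finite set of zones, near-unanimity characterizes the finite languages for which some saturation of arity at least three has a finite, sound and complete direct system.

Two directions remain.

**Unsaturated languages with several zones.** These are not classified here. Example 7.4 shows that the criterion must differ from the Boolean one.

**Small rule sets.** The bound on premises in 5.6 is exponential in the arity and has not been optimized. Economical rule sets would be needed for an implementation.
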